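# Online Signal Recovery via ADAM Can Fail on Orthogonal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarman, Yaniv and Needell proved that the Kaczmarz method with a small heavy ball term recovers a signal from noiseless i.i.d. linear measurements, and suggested ADAM as a next step. We show how far a recovery guarantee for ADAM can go, for parameters $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. For every $n\ge 10^5/(1-\beta_2)$ we construct an orthogonal $n\times n$ system on which ADAM diverges. With uniformly sampled rows, a Gaussian signal and a zero initial iterate, the error tends to infinity with probability $1-e^{-\Omega(n)}$, for any bounded, nonsummable step size schedule. Conversely, with a positive stabilizing constant and nonsummable, polynomially decaying steps, ADAM converges almost surely on every orthogonal system with $n\le 1/(2500(1-\beta_2))$. Under the same conditions, for general sources in a fixed dimension $n\ge8$, the threshold for $1-\beta_2$ has the order of the smallest eigenvalue of the normalized second moment matrix.

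## I. Introduction

### A. The Online Kaczmarz Method

Suppose that a signal $x^*\in\mathbb R^n$ is observed through a stream of exact measurements $y_t=\langle\varphi_t,x^*\rangle$, where the nonzero vectors $\varphi_t$ are drawn independently from a source $\mathcal D$. The Kaczmarz method [2] updates its estimate by $x_{t+1}=x_t-g_t$, where
$$g_t=\frac{\langle\varphi_t,x_t\rangle-y_t}{\|\varphi_t\|^2}\,\varphi_t .$$
Linear convergence was established in [3] for randomly sampled rows of a matrix and in [4] for more general sources. The rate is governed by the smallest eigenvalue $\sigma_{\min}(W)$ of
$$W=\mathbb E\big[\varphi\varphi^\top/\|\varphi\|^2\big].$$

Building on [5], Jarman, Yaniv and Needell [1] showed that linear convergence survives the addition of heavy ball momentum $\beta$, provided $\beta$ is small compared with $\sigma_{\min}(W)$. For $W=I/n$ their condition is $\beta+\beta^2<1/(4n)$. Among their future directions is the use of ADAM [6] in the same model.

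### B. ADAM

ADAM combines momentum with a separate normalization of each coordinate, computed from roughly the last $1/(1-\beta_2)$ gradients. Reddi, Kale and Kumar [7] showed that it can fail when a coordinate sees rare large gradients of one sign and frequent small gradients of the other; see also [8]. For finite sums, [9] and [10] prove convergence results when $\beta_2$ exceeds a problem-dependent threshold, and give divergent examples for smaller $\beta_2$.

These examples use samples whose negative gradients point away from the minimizer. Noiseless measurements never do this, since $\langle g_t,x_t-x^*\rangle\ge0$. The closest negative results we know in the noiseless setting concern sign updates, which correspond to $\beta_1=\beta_2=0$. Such updates can diverge in adaptive filtering [11] and can stall on least squares problems [12].

In this work we show that ADAM can diverge on noiseless measurements however close $\beta_2$ is to one, even when $W=I/n$. Assuming $\beta_1\le\beta_2$, any guarantee stated in terms of $W$ must require
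$$1-\beta_2=O(\sigma_{\min}(W)).$$
For a positive stabilizing constant and polynomially decaying steps, we prove that a condition of this order is also sufficient in two settings: orthogonal systems of any size, and arbitrary sources in a fixed dimension. We are not aware of earlier matching bounds on this threshold.

## II. Method & Counterexample

We study standard ADAM, with bias correction, applied to the Kaczmarz direction. For unit measurement vectors this is ADAM on least squares with batch size one. Vector operations are entrywise, and $0/0=0$.

> **Algorithm 1: Online ADAM Kaczmarz**
>
> Input: initial iterate $x_1$, steps $\alpha_t$, parameters $\beta_1,\beta_2$, stabilizing constant $\epsilon\ge0$.
>
> Set $m_0=v_0=0$. For $t=1,2,\dots$, compute $g_t$ and update
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$x_{t+1}=x_t-\alpha_t\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon}.$$

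Our example uses a known two-valued orthogonal matrix (see [13]). Index the rows of $B\in\mathbb R^{7\times7}$ by the lines of the Fano plane and the columns by its points, and set
$$B_{ji}=\frac1{2+3\sqrt2}\begin{cases}2+\sqrt2&\text{if point } i\text{ lies on line } j,\\-1&\text{otherwise.}\end{cases}$$
Each row has unit length. Two distinct lines share one point, and $a=2+\sqrt2$ satisfies $a^2-4a+2=0$, so the rows $B_j$ are orthogonal. Each row and each column has three positive and four negative entries. We obtain
$$\langle B_j,\mathbf 1\rangle=1,\qquad \|B_j\|_1<\tfrac52,\qquad \sum_{j=1}^7\operatorname{sign}(B_j)=-\mathbf 1. \tag{1}$$

Let $A_n$ be the orthogonal block diagonal matrix made of $\lfloor n/7\rfloor$ copies of $B$ and an identity block. Sampling its rows uniformly gives $W=I/n$. The theorem of [1] applies to this source, and plain Kaczmarz returns $x^*$ exactly once every row has appeared.

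The idea of the example is as follows. If the error in a block is a positive multiple of $\mathbf 1$, all seven residuals are positive. When the block is visited rarely, ADAM forgets its earlier gradients between visits, so row $j$ moves the error along $-\operatorname{sign}(B_j)$. By (1), these moves average to a positive multiple of $\mathbf 1$, and the error grows. Each coordinate thus experiences the imbalance found in [7], although all the equations are consistent.

## III. Theoretical Results

Throughout, $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. The steps are deterministic, with $0\le\alpha_t\le\bar\alpha$ and $\sum_t\alpha_t=\infty$. We say that a run *escapes* if
$$\|x_{t+1}-x^*\|\ \ge\ (1-\beta_1)\,\sigma_{\min}(W)\sum_{s\le t}\alpha_s\qquad\text{for all }t .$$

**Theorem 1 (Divergence).** *Let $\epsilon\ge0$.*

*(a) Suppose $1-\beta_2\ge10^5/n$. Let $\mathcal D$ be uniform on the rows of $A_n$, let $x_1=0$, and let $x^*\sim N(0,I_n)$ be independent of the vectors $\varphi_t$. Then Algorithm 1 escapes with probability at least $1-e^{-cn}$, where $c>0$ depends only on $\beta_1,\beta_2,\epsilon,\bar\alpha$.*

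*(b) Suppose $n\ge8$, $0<\sigma\le1/n$ and $1-\beta_2\ge10^5\sigma$. There is a source with $\sigma_{\min}(W)=\sigma$ such that, for every $\delta>0$, Algorithm 1 escapes with probability at least $1-\delta$ for all $x_1-x^*$ in some nonempty open set.*

**Theorem 2 (Convergence).** *Let $\epsilon>0$, and let $\alpha_t=O(t^{-\theta})$ for some $\theta>0$. Then $x_t\to x^*$ almost surely, for every $x_1$ and $x^*$, in each of the following cases.*

*(a) $\mathcal D$ is uniform on $N$ vectors, $W=I/n$, and $1-\beta_2\le1/(2500N)$.*

*(b) $\mathcal D$ is arbitrary and $1-\beta_2\le10^{-4}\sigma_{\min}(W)/n^3$.*

Every choice of $\epsilon$ and $(\alpha_t)$ allowed in Theorem 2 is also allowed in Theorem 1. For these choices, parts (a) with $N=n$ place the threshold for orthogonal systems at $1-\beta_2\asymp1/n$, with absolute constants. Parts (b) place the worst-case threshold at $1-\beta_2\asymp\sigma_{\min}(W)$ in each fixed dimension $n\ge8$. We have not optimized the constants.

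## IV. Proofs of Main Results

We may assume $\|\varphi_t\|=1$. Let $\mathcal F_t$ be generated by $\varphi_1,\dots,\varphi_t$, and write
$$e_t=x_t-x^*,\quad \gamma=1-\beta_2,\quad\lambda=\sqrt{\beta_2},\quad \omega_k=(1-\beta_1)\beta_1^k,\quad w_k=\frac{\omega_k}{\sqrt\gamma\,\lambda^k}.$$
Since $\beta_1\le\beta_2$, we have $w_{k+l}\le\lambda^lw_k$, so $K=\sum_{k\ge0}w_k$ is finite. Also $\sum_{k\ge1}\lambda^k\le2/\gamma$. The update can be written as
$$e_{t+1}=e_t-a_tu_t,\qquad u_t=\frac{m_t}{\sqrt{v_t}+\epsilon_t},$$
where $\epsilon_t=\epsilon\sqrt{1-\beta_2^t}$ and $a_t=\alpha_t\sqrt{1-\beta_2^t}/(1-\beta_1^t)$. Note that $\sqrt\gamma\,\alpha_t\le a_t\le\alpha_t/(1-\beta_1)$. Because $\sqrt{v_t}\ge\sqrt\gamma\lambda^k|g_{t-k}|$ for each $k<t$, we have $\|u_t\|_\infty\le K$.

### A. Divergence

We begin with a version of the usual exponential martingale bound that treats several blocks at once.

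**Lemma 3.** *Let $Y^{b,j}_s\in[0,M]$ be adapted sequences, for $b\le\ell$ and $j\le9$. Suppose that at each time $s$ they are nonzero for at most one $b$. Write $\bar Y_s=\mathbb E[Y_s\mid\mathcal F_{s-1}]$, and let $0<\eta\le1$ and $y>0$. With probability at least $1-(18e^{-\eta y/M})^\ell$, some $b$ satisfies*
$$\Big|\sum_{s\le t}(Y_s^{b,j}-\bar Y_s^{b,j})\Big|\le\eta\sum_{s\le t}\bar Y_s^{b,j}+y\qquad\text{for all }j,t. \tag{2}$$

*Proof.* For each $b$, fix an index $j$, which we drop from the notation, and a number $\theta_b=\pm\eta/M$. Let $\tau_b$ be the first time (2) fails with the sum having the sign of $\theta_b$.

The variable $D_s=\sum_b\theta_bY_s^b1_{s\le\tau_b}$ has at most one nonzero term. Hence $|D_s|\le1$ and $D_s^2\le(\eta^2/M)\sum_bY_s^b1_{s\le\tau_b}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\sum_b\sum_{s\le t\wedge\tau_b}\Big(\theta_b(Y_s^b-\bar Y_s^b)-\frac{\eta^2}M\bar Y_s^b\Big)$$
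is a supermartingale starting at one. If every $\tau_b$ is finite, it eventually exceeds $e^{\ell\eta y/M}$. Apply the maximal inequality and sum over the $18^\ell$ choices. ∎

Call a set of seven coordinates a *$p$-block* if each row of $B$, placed on these coordinates, is drawn with probability $p$, and all other measurement vectors vanish there. Define the open set
$$\mathcal C_R=\{e\in\mathbb R^7:\ \|e-L\mathbf 1\|_\infty<L/10\ \text{ for some }L\ge R\}.$$

**Lemma 4.** *For each $\delta>0$ there is $R$, depending only on $\delta,\beta_1,\beta_2,\epsilon,\bar\alpha$, with the following property. Suppose $p\le10^{-5}\gamma$, and that $e_1$ restricted to each of $\ell$ disjoint $p$-blocks lies in $\mathcal C_R$. Then, with probability at least $1-\delta^\ell$,*
$$\|e_{t+1}\|\ge(1-\beta_1)\,p\sum_{s\le t}\alpha_s\qquad\text{for all }t.$$

*Proof.* Consider one block, and restrict all vectors to it. Let $\chi_s$ indicate that the block is visited at time $s$, so that $\mathbb E\chi_s=7p$. Put
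$$X_s=\operatorname{sign}(\varphi_s),\qquad Z_s=\sum_{l<s}\lambda^{s-l}\chi_l\le\frac2\gamma,\qquad d_k=\min\Big\{1,\frac{13\epsilon}{R\sqrt\gamma\lambda^k}\Big\}.$$
Thus $X_s=0$ when $\chi_s=0$. Define the deterministic weights
$$\kappa_s=\sum_{k\ge0}w_ka_{s+k},\qquad\kappa_s'=\sum_{k\ge0}w_kd_ka_{s+k},\qquad\tilde\kappa_s=\sum_{k\ge1}\lambda^k\kappa_{s+k}.$$

We apply Lemma 3 with $\eta=1/200$ and $y=\sqrt R$, using for each block the sequences
$$Y^j_s=\kappa_s1_{\varphi_s=B_j}\ \ (j\le7),\qquad Y^8_s=\tilde\kappa_s\chi_s,\qquad Y^9_s=(23\kappa_sZ_s+\kappa_s')\chi_s .$$
These are bounded by a number $M$ depending only on $\beta_1,\beta_2,\bar\alpha$. For large $R$, some block therefore satisfies (2) with probability at least $1-\delta^\ell$. Fix such a block. The rest of the proof is deterministic.

Choose $L_0\ge R$ with $\|e_1-L_0\mathbf 1\|_\infty<L_0/10$, and let $L_t=L_0+p\sum_{s\le t}\kappa_s$. Below, $o(\cdot)$ refers to $R\to\infty$, uniformly in $t$, $p$, $L_0$ and all schedules bounded by $\bar\alpha$.

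*Step 1: the sum of $Y^9$ is small.* For nonnegative sequences $h$ and $b$,
$$\sum_{s\le t}\sum_kh_kb_{s+k}\le\Big(\sum_kh_k\Big)\sum_{s\le t}b_s+\Big(\sum_kkh_k\Big)\sup_sb_s .$$
This gives $p\sum_{s\le t}\tilde\kappa_s\le2L_t/\gamma+o(L_t)$. It also gives $p\sum_{s\le t}\kappa'_s=o(L_t)$, because $\sum_kw_kd_k\to0$ and $\kappa_s\ge w_0a_s$. By (2), for large $R$,
$$\sum_{s\le t}\kappa_sZ_s\le\sum_{s\le t}Y_s^8\le 15L_t/\gamma .$$
Applying (2) once more, we find for large $R$ that
$$\sum_{s\le t}Y_s^9\le1.005\cdot7p\cdot23\cdot15L_t/\gamma+o(L_t)\le0.03L_t. \tag{3}$$

*Step 2: each visit is nearly a sign step.* We prove by induction on $t\ge0$ that
$$\|e_{t+1}-L_t\mathbf 1\|_\infty\le L_t/5. \tag{4}$$
The case $t=0$ is given. Assume the bound for $e_1,\dots,e_t$. By (1), the residual at a visit $s\le t$ lies in $[L_{s-1}/2,\,3L_{s-1}/2]$. Since $L_s$ is nondecreasing, for every coordinate $i$ and every $l<s$,
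$$\operatorname{sign}(g_{s,i})=X_{s,i},\qquad|g_{s,i}|\ge R/13,\qquad|g_{l,i}|\le3(2+\sqrt2)|g_{s,i}|\le11|g_{s,i}|.$$

Let $\tau\le t$, and let $s=\tau-k$ be the last visit up to time $\tau$. Then
$$m_{\tau,i}=\omega_kg_{s,i}(1+z),\qquad\sqrt{v_{\tau,i}}=\sqrt\gamma\lambda^k|g_{s,i}|(1+z'),$$
where $|z|\le11Z_s$ and $0\le z'\le11Z_s$. For $q\ge1$ we have $|(1+z)/q-1|\le|z|+\min\{1,q-1\}$. Taking $q=1+z'+\epsilon_\tau/(\sqrt\gamma\lambda^k|g_{s,i}|)$ gives
$$\|u_\tau-w_kX_s\|_\infty\le w_k(22Z_s+d_k).$$

The vector $u^0_\tau=\sum_{l\le\tau}w_{\tau-l}X_l$ satisfies $\|u^0_\tau-w_kX_s\|_\infty\le w_kZ_s$. Before the first visit, $u_\tau=u_\tau^0=0$. Summing over $\tau$ and using (3),
$$\sum_{\tau\le t}a_\tau\|u_\tau-u_\tau^0\|_\infty\le\sum_{s\le t}Y_s^9\le0.03L_t .$$

*Step 3: the sign steps push outward.* In each coordinate, $\sum_{\tau\le t}a_\tau u^0_\tau$ differs by at most $(\sup_s a_s)\sum_kkw_k=o(L_t)$ from
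$$\sum_{s\le t}\kappa_sX_s=\sum_{j=1}^7\operatorname{sign}(B_j)\sum_{s\le t}Y_s^j .$$
For $j\le7$ we have $\sum_{s\le t}\bar Y_s^j=L_t-L_0$. By (1) and (2), the displayed vector equals $-(L_t-L_0)\mathbf 1$ up to an error of $7(\eta L_t+\sqrt R)$ in each coordinate. Therefore
$$\|e_{t+1}-L_t\mathbf 1\|_\infty\le(0.1+0.03+0.035+o(1))L_t,$$
which proves (4) for large $R$.

Finally, (4) gives $\|e_{t+1}\|\ge\frac45\sqrt7L_t\ge L_t$, and $\kappa_s\ge w_0a_s\ge(1-\beta_1)\alpha_s$. ∎

**Proof of Theorem 1.** For (a), the source has $\lfloor n/7\rfloor$ disjoint $p$-blocks with $p=1/n$. Take $R$ from Lemma 4 with $\delta=1/2$. The blocks of $e_1=-x^*$ lie in $\mathcal C_R$ independently, each with a probability $\pi_R>0$ that does not depend on $n$. Conditioning on $x^*$, the probability of not escaping is at most $(1-\pi_R/2)^{\lfloor n/7\rfloor}$.

For (b), use one $p$-block with $p=\sigma$, and spread the remaining probability evenly over the other $n-7$ coordinate vectors. The eigenvalues of $W$ are $\sigma$ and $(1-7\sigma)/(n-7)\ge\sigma$. Apply Lemma 4 with $\ell=1$. ∎

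### B. Convergence

Now let $\epsilon>0$. For a bounded scalar sequence $z=(z_k)_{k\ge0}$, define
$$|z|_*=\Big(\sum_k\gamma\beta_2^kz_k^2\Big)^{1/2},\qquad H(z)=\frac{\sum_k\omega_kz_k}{|z|_*+\epsilon}.$$
The numerator is linear in $z$ and at most $K|z|_*$ in absolute value. Consequently
$$|H(z)|\le K,\qquad|H(z)-H(z')|\le(2K/\epsilon)\,|z-z'|_* . \tag{5}$$

Let $\phi_0,\phi_1,\dots$ be independent samples from $\mathcal D$, and set
$$F_i(e)=\mathbb E\,H\big((\langle\phi_k,e\rangle\phi_{k,i})_{k\ge0}\big).$$
This is the mean direction when the error is frozen at $e$, which Dereich and Jentzen [14] study as the ADAM vector field. By (5), $F$ is bounded and globally Lipschitz. The next lemma is an instance of the ODE method [15].

**Lemma 5.** *Let the steps be as in Theorem 2. Suppose $\Phi$ is Lipschitz, is $C^1$ away from the origin, and has $\Phi(0)=0$. Suppose also that, for some $c>0$ and all $e\neq0$,*
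$$\Phi(e)\ge c\|e\|,\qquad\langle\nabla\Phi(e),F(e)\rangle\ge c\min\{1,\|e\|\}.$$
*Then $e_t\to0$ almost surely.*

*Proof.* Let $2^j\le t<2^{j+1}$ with $j\ge5$. Define $\tilde u_t$ by applying $H$ coordinatewise to the sequence $\langle\varphi_{t-k},e_{t-j^2}\rangle\varphi_{t-k}$, $0\le k\le j^2$, padded with zeros. Put
$$\xi_t=\tilde u_t-\mathbb E[\tilde u_t\mid\mathcal F_{t-j^2-1}].$$
We have $\|e_t\|=O(t)$ and $t\lambda^{j^2}\to0$, and the iterates move by $O(j^22^{-\theta j})$ during $[t-j^2,t]$. Together with (5) and $\epsilon_t\to\epsilon$, this gives $u_t=F(e_t)+\xi_t+o(1)$, with a deterministic bound on the last term.

Call an interval of times $I$ *short* if $\sum_{t\in I}a_t\le2$. A short interval inside $[2^j,2^{j+1})$ has $\sum_Ia_t^2=O(2^{-\theta j})$. Along each residue class modulo $j^2+1$, the $\xi_t$ are bounded martingale differences. By Azuma's inequality, a coordinate of $\sum a_t\xi_t$ over one class in $I$ exceeds $j^{-4}$ in absolute value with probability at most $2\exp(-\Omega(2^{\theta j}j^{-8}))$.

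There are at most $4^j$ such intervals. By Borel–Cantelli, almost surely $\|\sum_Ia_t\xi_t\|=O(j^{-2})$ for all of them. Since $\sum j^{-2}<\infty$, it follows that
$$\sum_{t\in I}a_t(u_t-F(e_t))\to0$$
uniformly over all short intervals $I$ as $\min I\to\infty$.

Divide the large times into consecutive intervals with $1\le\sum a_t\le2$. By Gronwall's inequality, the iterates on each interval stay within $o(1)$ of the solution of $\dot e=-F(e)$ with the same starting point. Along this solution, $\dot\Phi\le-c'\min\{1,\Phi\}$ for some $c'>0$. The values $\Phi_k$ at the left endpoints therefore satisfy
$$\Phi_{k+1}\le\Phi_k-c''\min\{1,\Phi_k\}+o(1)$$
for some $c''\in(0,1)$. Hence $\Phi_k\to0$. Within the $k$th interval, $\Phi(e_t)\le\Phi_k+o(1)$. ∎

We next estimate one coordinate of $F$. As in [16], we separate each gradient from the denominator that contains it.

**Lemma 6.** *Let $\gamma\le1/2$. Let $g$ be a bounded function of $\phi\sim\mathcal D$, with $\nu^2=\mathbb Eg^2$. Let $\Omega$ be a set of probability $1-\pi$ on which $|g|\le h$, and suppose that*
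$$\mathbb E\min\{g^2,h^2\}\ge8\gamma h^2. \tag{6}$$
*Then $\mathbb E\,H((g(\phi_k))_k)=D\,\mathbb E[g1_\Omega]+b$, where*
$$D\ge\frac1{\nu+\epsilon},\qquad|b|\le5(\sqrt\gamma+\sqrt\pi)\frac{\nu}{\nu+\epsilon}.$$

*Proof.* Write $z_k=g(\phi_k)$, $v=|z|_*^2$ and $V_k=v-\gamma\beta_2^kz_k^2$. Then $V_k$ is independent of $\phi_k$. Set $D=\sum_k\omega_k\mathbb E(\sqrt{V_k}+\epsilon)^{-1}$. Jensen's inequality gives the bound on $D$. We split the $k$th term of $\mathbb EH$ according to whether $\phi_k\in\Omega$.

*Outside $\Omega$.* Let $J=\lceil1/\gamma\rceil$. Exchangeability of $z_k,\dots,z_{k+J-1}$ gives
$$\mathbb E[z_k^2/v]\le(\gamma J\beta_2^{k+J-1})^{-1}\le4\beta_2^{-k}.$$
Moreover $\sum_k\omega_k\lambda^{-k}\le(1-\beta_1)/(1-\sqrt{\beta_1})\le2$. By Cauchy–Schwarz,
$$\sum_k\omega_k\,\mathbb E\frac{|z_k|1_{\phi_k\notin\Omega}}{\sqrt v+\epsilon}\le\sqrt\pi\min\Big\{4,\frac\nu\epsilon\Big\}\le\frac{5\sqrt\pi\,\nu}{\nu+\epsilon}.$$

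*Inside $\Omega$.* We may assume $h>0$. Let $\zeta_l=\min\{z_l^2,h^2\}$, $\rho^2=\mathbb E\zeta_l\le\nu^2$ and $Q=\sum_l\gamma\beta_2^l\zeta_l$. By (6), $\zeta_l\le\rho^2/(8\gamma)$.

For $\mu\ge0$ put $x=\mu\rho^2/8$. Convexity of the exponential and the inequality $1-e^{-q}\ge q/(1+q)$ give
$$\mathbb Ee^{-\mu Q}\le\exp\Big(-8\gamma\sum_l\frac{x\beta_2^l}{1+x\beta_2^l}\Big)\le(1+x)^{-4}.$$
In the last step we telescoped the bound $\frac{\gamma q}{1+q}\ge\beta_2\log\frac{1+q}{1+\beta_2q}$ and used $\beta_2\ge1/2$. Hence
$$\mathbb EQ^{-2}=\int_0^\infty\mu\,\mathbb Ee^{-\mu Q}\,d\mu\le\frac{64}{6\rho^4}.$$
After reindexing, $V_k$ stochastically dominates $\beta_2Q$. Thus $\mathbb E(\rho^2/V_k)^2\le43$.

Next,
$$0\le\frac1{\sqrt{V_k}+\epsilon}-\frac1{\sqrt v+\epsilon}\le\frac{\gamma z_k^2}{2V_k(\sqrt{V_k}+\epsilon)}\le\frac{\gamma z_k^2}{2V_k}\cdot\frac{1+\rho/\sqrt{V_k}}{\rho+\epsilon}.$$
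We also have $\mathbb E[|g|^31_\Omega]\le h\rho^2$ and $h\le\rho/\sqrt{8\gamma}$. By independence, the contribution from $\Omega$ differs from $D\,\mathbb E[g1_\Omega]$ by at most
$$\frac{\gamma h\,(43^{1/2}+43^{3/4})}{2(\rho+\epsilon)}\le\frac{5\sqrt\gamma\,\rho}{\rho+\epsilon}\le\frac{5\sqrt\gamma\,\nu}{\nu+\epsilon}.\qquad∎$$

In both parts of Theorem 2 we apply Lemma 6 to $g(\phi)=\langle\phi,e\rangle\phi_i$. Its root mean square $\nu_i$ satisfies $\sum_i\nu_i^2=e^\top We$. From here on, $e_i$ denotes the $i$th coordinate of a fixed vector $e$.

**Proof of Theorem 2(a).** Let $\Omega$ be the support of $\mathcal D$ and let $h=\max_\Omega|g|$. Then $\pi=0$, and (6) holds because $\mathbb Eg^2\ge h^2/N$.

Put $r_i=\sqrt n\,\nu_i$ and $\epsilon'=\sqrt n\,\epsilon$, so that $\|r\|=\|e\|$. We have $\mathbb Eg=e_i/n$, and $5\sqrt{\gamma n}\le1/10$ since $n\le N$. Lemma 6 therefore gives
$$\sqrt n\,e_i(|e_i|+\epsilon')F_i(e)\ \ge\ T_i:=\frac{|e_i|+\epsilon'}{r_i+\epsilon'}\,|e_i|\Big(|e_i|-\frac{r_i}{10}\Big).$$
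If $|e_i|\ge r_i/2$, then $T_i\ge\frac25e_i^2$. Otherwise $T_i\ge-r_i^2/20$, and coordinates of this second kind carry at most a quarter of $\|e\|^2$. Hence
$$\sum_iT_i\ge\Big(\frac25\cdot\frac34-\frac1{20}\Big)\|e\|^2=\frac{\|e\|^2}4 .$$

Let $\psi(y)=|y|^3/3+\epsilon'y^2/2$, and define $\Phi(e)\ge0$ by $\psi(\Phi(e))=\sum_i\psi(e_i)$. Then $\|e\|_\infty\le\Phi(e)\le\|e\|$, and $\partial_i\Phi=\psi'(e_i)/\psi'(\Phi)$ lies in $[-1,1]$. Since $\psi'(y)=y(|y|+\epsilon')$,
$$\langle\nabla\Phi(e),F(e)\rangle\ge\frac{\|e\|}{4\sqrt n\,(\|e\|+\epsilon')}.$$
Lemma 5 completes the proof. ∎

**Proof of Theorem 2(b).** We need a single set $\Omega$ that works for all $e$ and $i$. We obtain it from a leverage score argument of the kind used in [17].

Let $J=\lfloor1/(16\gamma)\rfloor$. Among $\phi_0,\dots,\phi_J$, call $\phi_j$ *exposed* if some quadratic form $g$ has $g(\phi_j)^2>\sum_{l\ne j}g(\phi_l)^2$. The vectors $(g(\phi_l))_l$ form a subspace of $\mathbb R^{J+1}$ of dimension at most $n^2$. An exposed point corresponds to a diagonal entry greater than $1/2$ in the orthogonal projector onto this subspace. Thus at most $2n^2$ points are exposed, and by exchangeability $\phi_0$ is exposed with probability at most $32n^2\gamma$.

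Let $\Omega$ consist of the values of $\phi_0$ whose conditional probability of being exposed is at most $1/2$. By Markov's inequality, $\pi\le64n^2\gamma$. For a fixed $\phi_0\in\Omega$, a quadratic form $g$, and $h=|g(\phi_0)|$,
$$h^2/2\le\mathbb E\min\Big\{\sum_{l=1}^Jg(\phi_l)^2,\,h^2\Big\}\le J\,\mathbb E\min\{g^2,h^2\}.$$
By continuity, (6) holds with $h=\sup_\Omega|g|$ for every quadratic form $g$.

Write $\sigma=\sigma_{\min}(W)$ and $W'=\mathbb E[\phi\phi^\top1_\Omega]$. Since $\pi\le\sigma/2$, we have $W'\succeq W-\pi I\succeq W/2$. Set $G=W'e$ and $\nu^2=e^\top We$. Then $\nu_i\le\nu$ and
$$\|G\|^2\ge\tfrac\sigma2\,e^\top W'e\ge\sigma\nu^2/4 .$$
Using Lemma 6 with $5(\sqrt\gamma+\sqrt\pi)\le45n\sqrt\gamma$, and then the assumption on $\gamma$,
$$\langle G,F(e)\rangle\ge\frac{\|G\|\big(\|G\|-45n^{3/2}\sqrt\gamma\,\nu\big)}{\nu+\epsilon}\ge\frac{\sqrt\sigma\,\|G\|\,\nu}{20(\nu+\epsilon)}.$$
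The quantities $\|G\|$, $\nu$ and $\Phi(e)=(e^\top W'e)^{1/2}$ are all norms of $e$, and $\nabla\Phi=G/\Phi$. Lemma 5 applies. ∎

## V. Conclusion and Future Directions

We have shown that exact measurements and perfect conditioning do not ensure that ADAM recovers a signal. For $\beta_1\le\beta_2$, an analogue of the guarantee in [1] requires an averaging window $1/(1-\beta_2)$ of order at least $1/\sigma_{\min}(W)$, and taking smaller nonsummable steps does not remove this requirement. With $\epsilon>0$ and polynomially decaying steps, a window of this order suffices for orthogonal systems and in each fixed dimension.

For general sources our two bounds differ by a factor of order $n^3$, and we do not know whether any dependence on $n$ is necessary. Theorem 2 gives no rate and does not cover constant steps, so it does not say when ADAM is faster than heavy ball Kaczmarz. It would also be useful to find the exact constant for orthogonal systems and to learn how mini-batches change the threshold.
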